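\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\BR}{\mathrm{BR}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Iterated Elimination of Mixed Strategies,\\ $k$ Conjectures at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Echenique and Friedenberg show that iterated dominance on mixed strategies ends at most one round after iterated dominance on pure strategies. Their test confronts a strategy with all of the opponent's surviving mixtures at once. This note asks what happens if it confronts only $k$ of them at a time. Consider finite two-player games in which one player has $n$ pure strategies. If $k\geq n-1$, no round changes. If $k\leq n-2$, the worst-case number of rounds lies between $2^{n-k}$ and $(k+3)2^{n-k}$, even among games with no dominated pure strategy. For $k=1$, which is point rationalizability in mixed strategies, and $n\geq3$, the worst case is exactly $2^{n+1}-2n-1$, and it occurs on an open set of games. Deciding whether a strategy survives is PSPACE-complete for $k=1$ and EXPTIME-complete for each fixed $k\geq2$.
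\end{abstract}

\section{Introduction}

A mixture of undominated strategies may be dominated. One might therefore expect iterated dominance to run much longer when players choose mixed strategies. \citet{EF} prove that it does not: In compact and continuous games, if the elimination of pure strategies ends at round $M$, the elimination of mixed strategies ends by round $M+1$.

Their bound reflects a feature of the dominance test. An improvement must work against all of the opponent's surviving mixtures, and so it works against their convex hull. That hull depends only on the surviving pure strategies. Thus a player may deduce that her opponent will never randomize between $a$ and $b$, but she can make no use of the deduction while $a$ and $b$ both survive. A player who is sure of her opponent's mixture, as in a mixed-strategy Nash equilibrium, can use it.

This suggests a question: How many of the opponent's mixtures must a player entertain at once for the one-round bound to hold, and how long can elimination last if she entertains fewer? Call a strategy $k$-dominated if, for any $k$ surviving mixtures of the opponent, some alternative does strictly better against all $k$. The case $k=1$ is the point rationalizability of \citet{Bernheim}, applied to the mixed extension. With no limit on $k$, we recover the procedure of Echenique and Friedenberg, and the convex hulls of \citet{Pearce}.

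We answer the question for finite two-player games. Suppose one player has $n$ pure strategies and the other has any finite number. If $k\geq n-1$, iterated $k$-dominance agrees with iterated dominance in every round. If $k\leq n-2$, it can take $2^{n-k}$ rounds in a game with $M=0$, and it never takes more than $k+3$ times that many. (See Theorem \ref{thm:k}.) For $k=1$ and $n\geq3$, the exact worst case is $2^{n+1}-2n-1$ rounds. (See Theorem \ref{thm:exact}.) The key fact is that the surviving sets are connected unions of faces of the simplex. For $k=1$, we show that every strictly decreasing chain of such sets can be realized.

These constructions give the opponent a very large number of strategies, but the delay does not depend on that. For $k=1$, there are symmetric $n\times n$ games in which no pure strategy is ever eliminated and mixtures continue to be eliminated for $2^{(1-o(1))n}$ rounds. Moreover, survival is PSPACE-complete for $k=1$ and EXPTIME-complete for each fixed $k\geq2$, although it is decidable in polynomial time when $k$ is unlimited. (See Theorem \ref{thm:small}.)

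It is known that the convex hull matters for which strategies survive. \citet{FF} study the complexity of a network version of rationalizability that contains the case $k=1$, and exhibit a rationalizable pure strategy that this case eliminates. \citet{LZ} study when actions can be justified by beliefs concentrated on a single best-response set of the opponent. They work with best-response complexes, and the connectedness argument in Lemma \ref{lem:br} is of the kind they use.\footnote{Our account of these two preprints is based on excerpts.} \citet{Long} uses Carath\'eodory's theorem to bound the support of a dominating mixture. On the computational side, \citet{Pauly} shows that point rationalizability in pure strategies is NL-complete, and \citet{GPS} prove PSPACE-completeness for a different process on supports, the Lemke--Howson algorithm. To our knowledge, the threshold in $k$, the bounds on the number of rounds, and the completeness results below are new.

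\section{Setup and definitions}

\paragraph{Game} Throughout, a game has two players, finite strategy sets $S_1,S_2$, and payoff functions $u_1,u_2$ that are extended bilinearly to mixed strategies. A player's own strategy is the first argument of her payoff function. Write $n=|S_1|$. For non-empty $F\subseteq S_i$, let $\Delta(F)$ be the set of mixed strategies with support in $F$, and let $\beta_F$ be the uniform distribution on $F$. The point mass on $s$ is $\delta_s$.

Let $\BR_i(\sigma_{-i})$ be the set of pure best responses to $\sigma_{-i}$. For $\Xi\subseteq\Delta(S_{-i})$, the set of mixed best responses to members of $\Xi$ is
\[
B_i(\Xi)=\bigcup_{\sigma_{-i}\in\Xi}\Delta(\BR_i(\sigma_{-i})).
\]
Write $\co\Xi$ for the convex hull of $\Xi$, and $\co_k\Xi$ for the set of convex combinations of at most $k$ members of $\Xi$.

\paragraph{Elimination} As in \citet{EF}, $\sigma_i\in\Xi_i$ is \textbf{dominated} given $\Xi_i\times\Xi_{-i}$ if some $\rho_i\in\Xi_i$ does strictly better against every member of $\Xi_{-i}$. Let $\Sigma_i^0=\Delta(S_i)$, and obtain $\Sigma_i^{m+1}$ from $\Sigma_i^m$ by removing the strategies that are dominated given $\Sigma_i^m\times\Sigma_{-i}^m$.

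\begin{definition}
Fix an integer $k\geq1$. A strategy $\sigma_i\in\Xi_i$ is \textbf{$k$-dominated} given $\Xi_i\times\Xi_{-i}$ if, for all $\sigma_{-i}^1,\ldots,\sigma_{-i}^k\in\Xi_{-i}$ (not necessarily distinct), there is a $\rho_i\in\Xi_i$ with
\[
u_i(\rho_i,\sigma_{-i}^l)>u_i(\sigma_i,\sigma_{-i}^l)\qquad\text{for }l=1,\ldots,k.
\]
\end{definition}
\noindent Let $\Pi_i^0=\Delta(S_i)$, and obtain $\Pi_i^{m+1}$ from $\Pi_i^m$ by removing the strategies that are $k$-dominated given $\Pi_i^m\times\Pi_{-i}^m$. Call this the \textbf{$k$-procedure}. It \textbf{terminates at} the least $m$ from which both players' sets are constant. A strategy of $i$ \textbf{survives} if it lies in every $\Pi_i^m$.

\paragraph{Complexes} A \textbf{complex} is a non-empty union $K$ of simplices $\Delta(F)$. A non-empty set $F$ is a \textbf{face} of $K$ if $\Delta(F)\subseteq K$, and $s$ is a \textbf{vertex} if $\{s\}$ is a face. So a mixed strategy lies in $K$ if and only if its support is a face. The set $\co_kK$ is again a complex, and its faces are the unions of at most $k$ faces of $K$. A connected complex is path connected.

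\section{Motivating example}

In the following game, player 1 chooses a row and her payoff is listed first.
\[
\begin{array}{c|ccc}
 & x & y & z\\\hline
a & 3,3 & 0,0 & 0,2\\
b & 0,0 & 0,3 & 3,2\\
c & 2,2 & 2,1 & 2,0
\end{array}
\]
Each row is a best response to some column. Player 2 is indifferent among all columns against $\frac1{12}(4,5,3)$. So no pure strategy is dominated, and $M=0$.

Row $c$ can tie for best with $a$ or with $b$, but it strictly dominates $\frac12\delta_a+\frac12\delta_b$. Hence
\[
\Sigma_1^1=\Delta(\{a,c\})\cup\Delta(\{b,c\})\qquad\text{and}\qquad\Sigma_2^1=\Delta(S_2).
\]
Iterated dominance ends here. In particular, $z$ remains, because it is optimal if player 2 thinks that $a$ and $b$ are equally likely.

Now take $k=1$. The first round is the same. But $x$ beats $z$ throughout $\Delta(\{a,c\})$, and $y$ beats $z$ throughout $\Delta(\{b,c\})$. So no single surviving mixture justifies $z$. Since $x$ and $y$ tie against $\frac14\delta_b+\frac34\delta_c$, the next rounds give
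\[
\Pi_2^2=\Delta(\{x,y\}),\qquad \Pi_1^3=\Delta(\{a,c\}),\qquad \Pi_2^4=\{\delta_x\},\qquad \Pi_1^5=\{\delta_a\}.
\]
The $1$-procedure terminates at round 5.

\section{Main results}

The first theorem locates the value of $k$ at which the one-round bound fails, and measures the failure.

\begin{theorem}\label{thm:k}
Consider finite two-player games in which player 1 has $n$ pure strategies.
\begin{enumerate}
\item If $k\geq n-1$, then $\Pi_i^m=\Sigma_i^m$ for each $i$ and $m$.
\item If $1\leq k\leq n-2$, the $k$-procedure terminates by round $(k+3)2^{n-k}$. There is a game with no dominated pure strategy in which it does not terminate before round $2^{n-k}$.
\end{enumerate}
\end{theorem}

For $k=1$, the worst case can be found exactly, and it does not rely on payoff ties.

\begin{theorem}\label{thm:exact}
In every finite two-player game with $|S_1|=n$, the $1$-procedure terminates by round $2^{n+1}-2n-1$. For each $n\geq3$, there are a finite set $S_2$ and a non-empty open set of payoffs for which no pure strategy is dominated and the $1$-procedure terminates at exactly that round.
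\end{theorem}

We first restate the procedure in terms of best responses. We then prove the upper bounds, and finally construct the games.

\subsection{A best-response description}

The first part of the next lemma is the usual minimax argument. (See \citealp{Pearce} and, for the location of the improving strategy, \citealp{Apt} and \citealp{EF}.)

\begin{lemma}\label{lem:br}
For each $i$ and $m$,
\begin{enumerate}
\item $\Pi_i^{m+1}=B_i(\co_k\Pi_{-i}^m)$ and $\Sigma_i^{m+1}=B_i(\co\Sigma_{-i}^m)$; and
\item $\Pi_i^m$ is a connected complex.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Use induction on $m$, and write $\Xi=B_i(\co_k\Pi_{-i}^m)$. Then $\Xi\subseteq\Pi_i^m$. This is trivial if $m=0$, and otherwise follows from the induction hypothesis and $\Pi_{-i}^m\subseteq\Pi_{-i}^{m-1}$. A best response to a convex combination of $k$ strategies cannot be beaten against all $k$. So $\Xi\subseteq\Pi_i^{m+1}$.

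Conversely, take $\sigma_i\in\Pi_i^m\setminus\Xi$, and let $C$ be the convex hull of any $k$ members of $\Pi_{-i}^m$. The function $u_i(\rho,\sigma)-u_i(\sigma_i,\sigma)$ has a saddle point $(\rho^*,\sigma^*)$ on $\Delta(S_i)\times C$, where $\rho$ maximizes and $\sigma$ minimizes. Its value is positive, since $\sigma_i$ is not a best response to $\sigma^*$. So $\rho^*$ beats $\sigma_i$ throughout $C$. Also, $\rho^*$ is a best response to $\sigma^*$, so $\rho^*\in\Xi\subseteq\Pi_i^m$. Thus $\sigma_i$ is $k$-dominated. The argument for $\Sigma_i^{m+1}$ is the same, with $C$ the simplex $\co\Sigma_{-i}^m$.

\emph{Part 2.} By part 1, each $\Pi_i^m$ is a complex. Suppose $\Pi_{-i}^m$ is connected, so that $\co_k\Pi_{-i}^m$ is connected. Suppose also that $\Pi_i^{m+1}$ is the disjoint union of two complexes. Each simplex $\Delta(\BR_i(\sigma))$, for $\sigma\in\co_k\Pi_{-i}^m$, lies in exactly one of them. This splits $\co_k\Pi_{-i}^m$ into two non-empty sets. Both are closed, because the best-response correspondence has a closed graph. That contradicts connectedness.
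\end{proof}

It follows that $\Pi_1^{m+2}=\Phi(\Pi_1^m)$, where
\[
\Phi(K)=B_1\big(\co_kB_2(\co_kK)\big).
\]

\subsection{Termination}

We use two classical results.
\begin{itemize}
\item \emph{The Fenchel--Bunt Theorem.} If $X\subseteq\mathbb R^d$ is compact and connected, and $d\geq1$, then $\co X=\co_dX$. (See \citealp[Chapter A]{HL}.)
\item \emph{The Brace--Daykin Theorem.} Let $n>k\geq2$. If a family of subsets of an $n$-element set covers the set, but no $k$ or fewer of its members do, then it has at most $(k+2)2^{n-k-1}$ members. (See \citealp{BD}.)
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:k}, part 1]
If $n=1$, neither player's best responses depend on her belief, and the claim is immediate. Let $n\geq2$. For each $i$, there is an affine map $\Lambda_i:\Delta(S_{-i})\to\mathbb R^{n-1}$ such that $\BR_i(\sigma)$ depends only on $\Lambda_i(\sigma)$. For player 2, drop one coordinate of $\sigma$. For player 1, take the payoff differences between one fixed pure strategy and the other $n-1$.

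The set $\Lambda_i(\Pi_{-i}^m)$ is compact and connected. Since $k\geq n-1$, the Fenchel--Bunt Theorem gives $\Lambda_i(\co_k\Pi_{-i}^m)=\Lambda_i(\co\Pi_{-i}^m)$. So $\Pi_i^{m+1}=B_i(\co\Pi_{-i}^m)$, which is the recursion for $\Sigma_i^{m+1}$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Write $K_j=\Pi_1^{2j}$, and let $J$ be the least index with $K_J=K_{J+1}$. Then $\Pi_1^m$ is constant for $m\geq2J$, and so $\Pi_2^m$ is constant for $m\geq2J+1$. The procedure therefore terminates by round $2J+1$.

Each of the first $J$ steps removes a face with at least two elements. Indeed, suppose a step removes a vertex $s$. Some other vertex remains, so connectedness puts $s$ in a two-element face, and that face is removed as well. Hence $J\leq2^n-n-1$. This gives the upper bound in Theorem \ref{thm:exact}, and the one in Theorem \ref{thm:k} for $k=1$.

Now let $2\leq k\leq n-2$, and put $\psi(l)=(k+2)2^{l-k-1}$ for $l\geq k+1$. This function is integer valued and strictly increasing, with $\psi(l)\geq l+1$. Let $V_j$ be the vertex set of $K_j$, and call $j$ \emph{covered} if $\co_kK_j=\Delta(V_j)$. Let $t$ be the least index that is either uncovered or equal to $J$.

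If $j+1<t$ and $V_j=V_{j+1}$, then $\co_kK_j=\co_kK_{j+1}$. This gives $K_{j+1}=K_{j+2}$, contrary to $j+1<J$. So $V_0,\ldots,V_{t-1}$ are strictly decreasing, and $t\leq n-|V_t|+1$.

If $t=J$, then $J\leq n\leq\psi(n)-1$. Otherwise $t$ is uncovered, so $|V_t|>k$. By the Brace--Daykin Theorem, the faces of $K_t$ together with the empty set number at most $\psi(|V_t|)$. At least one face is never removed. Thus
\[
J\leq t+\psi(|V_t|)-2\leq \psi(|V_t|)+(n-|V_t|)-1\leq\psi(n)-1.
\]
In either case, $2J+1<(k+2)2^{n-k}$.
\end{proof}

\subsection{An auxiliary class of games}

Let $T\subseteq\Delta(S_1)$ be a finite set that comes within Euclidean distance $\alpha$ of every point of $\Delta(S_1)$. In a \textbf{reporting game} of mesh $\alpha$, $S_2=T$ and
\[
u_2(t,x)=2\,t\cdot x-\|t\|^2=\|x\|^2-\|t-x\|^2\qquad\text{for }t\in T,\ x\in\Delta(S_1).
\]
This is the quadratic scoring rule of \citet{Brier}. The best responses to $x$ are the nearest points of $T$. Each $t$ is the unique best response to $x=t$, so no pure strategy of player 2 is dominated. We remain free to choose $u_1$.\footnote{\citet{MT} use a similar pairing of imitation and squared distance to approximate a map by a finite game, in order to prove Kakutani's theorem.}

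\begin{proof}[Proof of the lower bound in Theorem \ref{thm:k}]
Partition $S_1$ into $\{v\}$, a set $A$ with $k-1$ elements, and a set $R$ with $n-k\geq2$ elements. Put $N=2^{n-k}-1$. List the subsets of $R$ in order of non-increasing size, as $G_1=R,G_2,\ldots,G_{N+1}=\emptyset$.

Take a reporting game of mesh $\alpha<1/n$ in which $T$ contains $t_l=\beta_{A\cup G_l}$ for $l\leq N$ and $\delta_a$ for $a\in A$. Label the reports by $\lambda(t_l)=G_{l+1}$, $\lambda(\delta_a)=\{a\}$, and $\lambda(t)=\emptyset$ otherwise. Set $u_1(s,t)=0$ if $s\in\{v\}\cup\lambda(t)$, and $u_1(s,t)=-1$ if not. Since $|R|\geq2$, each $s\neq v$ belongs to some label. So no pure strategy is dominated.

The best responses to $\sigma_2$ are $v$ and the strategies that belong to $\lambda(t)$ for every $t\in\supp\sigma_2$. Hence $\Phi(K)$ is the union of the simplices $\Delta(\{v\}\cup\lambda(t))$, over the reports $t$ that are best responses to a point of $\co_kK$. The report $t_l$ is among these if and only if $A\cup G_l$ is a face of $\co_kK$. For the ``only if'' part, note that any point within $\alpha$ of $t_l$ has support containing $A\cup G_l$.

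For $1\leq j\leq N$, define
\[
H_j=\bigcup_{a\in A}\Delta(\{v,a\})\ \cup\ \bigcup_{l=j+1}^{N+1}\Delta(\{v\}\cup G_l).
\]
Then $\Phi(\Delta(S_1))=H_1$. To cover $A\cup G_l$ with $k$ faces of $H_j$, one must spend $k-1$ faces on $A$, and these contain no member of $R$. So a cover exists if and only if $G_l$ is itself a face, that is, $l\geq j+1$. Thus $\Phi(H_j)=H_{j+1}$ for $j<N$, and $\Pi_1^{2j}=H_j$ for $1\leq j\leq N$. Since $H_{N-1}\neq H_N$, the procedure does not terminate before round $2N-1\geq2^{n-k}$.
\end{proof}

\subsection{Proof of tightness}

In this subsection, $k=1$. We first show that connectedness is the only restriction on the shapes that player 1's sets take in even rounds.

\begin{proposition}\label{pro:chain}
Let $\Delta(S_1)=K_0\supsetneq K_1\supsetneq\cdots\supsetneq K_J$ be connected complexes, and put $K_j=K_J$ for $j>J$. There is a finite two-player game whose $1$-procedure has $\Pi_1^{2j}=K_j$ for all $j$.
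\end{proposition}

The proposition and Theorem \ref{thm:exact} use the same construction. Fix such a chain and a vertex $v$ of $K_J$. Put $O_j=K_j\setminus K_{j+1}$ for $j<J$, and $O_J=K_J\setminus\{\delta_v\}$. For each $j\leq J$ with $O_j\neq\emptyset$ and each face $F$ of $K_{j+1}$, we will choose a non-empty compact convex set $D_{j,F}\subseteq O_j$ and a continuous map $\varphi_{j,F}:D_{j,F}\to\Delta(F)$. The sets $D_{j,F}$ will be pairwise disjoint. By Lemma \ref{lem:extend} in the Appendix, these maps have a common continuous extension $\varphi:\Delta(S_1)\to\Delta(S_1)$ with $\varphi(K_j)\subseteq K_{j+1}$ for all $j$.

Put $\varepsilon=1/(3n)$. Choose $0<\alpha<1/4$ so that $\|x-t\|\leq2\alpha$ implies $\|\varphi(x)-\varphi(t)\|_\infty\leq\varepsilon/2$. Take a reporting game of mesh $\alpha$ with $u_1(s,t)=\varphi(t)(s)$. Every game with payoffs sufficiently close to these has the following properties.
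\begin{enumerate}
\item[(a)] Each $t\in T$ is the unique best response to $x=t$.
\item[(b)] For each $x$, every member of $\BR_2(x)$ is within $2\alpha$ of $x$.
\item[(c)] If $\sigma_2$ is a best response to $x$, then $|u_1(s,\sigma_2)-\varphi(x)(s)|\leq\varepsilon$ for all $s$.
\end{enumerate}
Indeed, (a) consists of finitely many strict inequalities. Property (b) holds if $u_2$ moves by at most $\alpha^2$, and (c) then holds if $u_1$ moves by at most $\varepsilon/2$.

Some coordinate of $\varphi(x)$ is at least $3\varepsilon$. So, in (c), $\BR_1(\sigma_2)\subseteq\supp\varphi(x)$. In all of these games, therefore,
\begin{equation}\label{eq:into}
\Phi(K_j)\subseteq K_{j+1}\qquad\text{for all }j.
\end{equation}

\begin{proof}[Proof of Proposition \ref{pro:chain}]
By connectedness, each non-empty $O_j$ contains the relative interior of a simplex of positive dimension. So we can take the sets $D_{j,F}$ to be distinct points $x_{j,F}$. Put $\varphi_{j,F}(x_{j,F})=\beta_F$, include these points in $T$, and use the unperturbed game. The report $x_{j,F}$ is a best response to a point of $K_j$, and player 1's set of best responses to that report is $F$. So (\ref{eq:into}) is an equality whenever $O_j\neq\emptyset$. If $O_J=\emptyset$, then $K_J$ is a single point and equality at $J$ is automatic.
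\end{proof}

\begin{proof}[Proof of tightness in Theorem \ref{thm:exact}]
Fix $v\in S_1$, and build a chain from $\Delta(S_1)$ as follows. First remove the faces with at least three elements, one at a time, in order of non-increasing size. Next remove, one at a time, the two-element faces that omit $v$. Finally remove, one at a time, each face $\{v,w\}$ together with its vertex $w$. Every complex in the chain is connected, and each step removes exactly one face with at least two elements. So $J=2^n-n-1$ and $K_J=\{\delta_v\}$.

For $j<J$, the set $O_j$ contains the relative interior of a simplex whose dimension is positive and is the largest in $K_j$. So we can take the $D_{j,F}$ to be pairwise disjoint small simplices, with $D_{j,F}$ of dimension $|F|-1$. Let $\varphi_{j,F}$ be an affine bijection onto $\Delta(F)$. Fix any game satisfying (a)--(c). We show that it has the required properties.

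\emph{Step 1: $\Phi(K_j)=K_{j+1}$.} For $j=J$, this follows from (\ref{eq:into}). Let $j<J$, and let $F$ be a face of $K_{j+1}$. Consider the finite game in which player 1 chooses $\mu\in\Delta(F)$ to \emph{minimize} $u_1(\mu,\sigma_2)$, and player 2 chooses $\sigma_2$ to maximize $u_2(\sigma_2,\varphi_{j,F}^{-1}(\mu))$. Take a Nash equilibrium $(\mu,\sigma_2)$, and put $x=\varphi_{j,F}^{-1}(\mu)\in K_j$. Then $\sigma_2$ is a best response to $x$, and $\varphi(x)=\mu$.

Against $\sigma_2$, all members of $\supp\mu$ earn the same payoff, which is the lowest in $F$. One of them has probability at least $3\varepsilon$. So, by (c), every member of $F$ earns at least $2\varepsilon$. Also by (c), every strategy outside $\supp\mu$ earns at most $\varepsilon$. Hence $F=\supp\mu=\BR_1(\sigma_2)$, and $F$ is a face of $\Phi(K_j)$.

\emph{Step 2: $\Pi_1^1=\Delta(S_1)$.} Since $n\geq3$, each $s\in S_1$ is a vertex of $K_1$. Let $t_s$ be a best response to the point $D_{0,\{s\}}$. By (c), the matrix $(u_1(s',t_s))_{s',s}$ equals $I+E$, where each row of $E$ has absolute sum at most $1/3$. So every entry of $y=(I+E)^{-1}\mathbf 1$ is within $\sum_{l\geq1}3^{-l}=1/2$ of one. The belief proportional to $\sum_sy_s\delta_{t_s}$ makes player 1 indifferent among all her strategies. Together with (a), this also shows that no pure strategy is dominated.

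\emph{Step 3: The last round.} By Steps 1 and 2, $\Pi_1^{2j}=\Pi_1^{2j+1}=K_j$. So $\Pi_2^{2J}=B_2(K_{J-1})$ and $\Pi_2^{2J+1}=B_2(\{\delta_v\})$. The complex $K_{J-1}$ has a vertex $w\neq v$. By (b) and $\|\delta_w-\delta_v\|>4\alpha$, no report is a best response to both $\delta_w$ and $\delta_v$. Thus $\Pi_2^{2J}\neq\Pi_2^{2J+1}$, and the procedure terminates at $2J+1=2^{n+1}-2n-1$.
\end{proof}

\section{Small games}

Reporting games give player 2 many strategies, and the games above eventually lose pure strategies. The first part of the next theorem dispenses with both features when $k=1$. The second part concerns the cost of computing the outcome by any method.

\begin{theorem}\label{thm:small}\mbox{}
\begin{enumerate}
\item There are symmetric $n\times n$ games in which each pure strategy is a best response to a pure strategy, and so survives, but the $1$-procedure takes at least $2^{n-O(n\log\log n/\log n)}$ rounds.
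\item Fix $k$. Given a finite two-player game with rational payoffs and a rational mixed strategy, deciding whether the strategy survives the $k$-procedure is PSPACE-complete if $k=1$ and EXPTIME-complete if $k\geq2$. The same holds if the given strategy is pure.
\end{enumerate}
\end{theorem}
\noindent By Theorem \ref{thm:exact}, the leading term of the exponent in part 1 is optimal. In contrast to part 2, membership in $\bigcap_m\Sigma_i^m$ requires only polynomially many linear programs, because $\co\Sigma_{-i}^m$ is determined by its vertices.

The proof lets the support of a mixed strategy store the memory of a machine. A \textbf{machine with $k$ branches} consists of a finite alphabet $\Gamma$, a finite state set $Q$, a length $L\geq1$, an output map $o:Q\times\Gamma\to\Gamma$, and sets $\tau_e(q,a)\subseteq Q$ for $e=1,\ldots,k$. A \textbf{configuration} is a list $C=(q,a_0,\ldots,a_L)\in Q\times\Gamma^{L+1}$. Its \textbf{$e$-successors} are the configurations
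\[
(q',a_1,\ldots,a_L,o(q,a_0))\qquad\text{with }q'\in\tau_e(q,a_0).
\]
Let $W^0$ be the set of all configurations. Let $W^{m+1}$ consist of those that have, for every $e$, an $e$-successor in $W^m$. These sets decrease to a fixed point $W^\infty$.

\begin{proposition}\label{pro:sim}
Take a machine with $k$ branches whose symbols are $h$-element subsets of $\{1,\ldots,b\}$ that together cover that set. Suppose either that $h=1$, or that $k=1$ and each $\tau_1(q,a)$ has at most one element. Then there are a symmetric game and sets $E(C)$ of pure strategies such that, for all $i$, $m$ and $C$,
\[
E(C)\text{ is a face of }\Pi_i^m\quad\text{if and only if}\quad C\in W^m.
\]
The game and each $E(C)$ can be computed in time polynomial in $k,b,L,|Q|,|\Gamma|$. If $k=1$, the game can be given any number $n\geq Lb+h|Q||\Gamma|+1$ of pure strategies per player, each a best response to a pure strategy.
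\end{proposition}
\noindent The proof is in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:small}]
\emph{Part 1.} For large $n$, put $h=\lfloor(\log_2n)/4\rfloor$ and $b=2h$. Let $\Gamma$ consist of all $h$-element subsets of $\{1,\ldots,b\}$, so that $2^b/(b+1)\leq|\Gamma|\leq\sqrt n$. Name the symbols $0,\ldots,D-1,\#$, where $D=|\Gamma|-1$.

The machine is a counter, and its state $q\in\{0,1\}$ is the carry. On reading a digit $a$, it outputs $(a+q)\bmod D$. The new state is 1 if $a+q=D$, and 0 otherwise. On reading $\#$, it outputs $\#$. The new state is 1 if $q=0$, and there is no successor if $q=1$.

Start from $(1,0,\ldots,0,\#)$. Each pass of $L+1$ steps adds one to an $L$-digit number, and the run ends when that number overflows. So the starting configuration lies in $W^{D^L}\setminus W^\infty$. Take $L=\lfloor(n-1-2h|\Gamma|)/b\rfloor$. Proposition \ref{pro:sim} gives an $n\times n$ game that takes more than $D^L$ rounds, and
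\[
\log_2D^L=L\big(b-O(\log b)\big)=n-O(n\log\log n/\log n).
\]

\emph{Part 2, membership.} Say that $G\subseteq S_{-i}$ \emph{justifies} $F\subseteq S_i$ if $F\subseteq\BR_i(\sigma)$ for some $\sigma\in\Delta(G)$. This can be checked by linear programming. By Lemma \ref{lem:br}, $F$ is a face of $\Pi_i^{m+1}$ if and only if it is justified by a union of at most $k$ faces of $\Pi_{-i}^m$. There are at most exponentially many faces and rounds, so the whole procedure can be run in exponential time.

For $k=1$, draw an arc from $(i,F)$ to $(-i,G)$ when $G$ justifies $F$. A strategy with support $F$ survives if and only if there is a walk from $(i,F)$ whose length is the number of nodes. Such a walk can be guessed step by step in polynomial space, and nondeterministic polynomial space equals PSPACE \citep{Savitch}.

\emph{Part 2, hardness.} For $k=1$, take a deterministic one-tape Turing machine that decides a PSPACE-complete problem in polynomial space. For $k\geq2$, take an alternating one that decides an EXPTIME-complete problem in polynomial space. The latter exists because alternating polynomial space equals EXPTIME \citep{CKS}. With the usual normalizations, every computation path halts, each non-final configuration has two (possibly equal) moves, and the tape has $L+4$ cells, whose end cells are never visited. Here $L$ is polynomial in the input length.

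Let $\Gamma$ consist of the tape symbols, each either plain or tagged with a state of the Turing machine. The tag marks the scanned cell. Put $Q=\Gamma^3$, and read a configuration $((x_1,x_2,x_3),a_0,\ldots,a_L)$ as a rotation of the tape. For $q=(x_1,x_2,x_3)$, set $o(q,a)=x_1$ and define $\tau_e(q,a)$ as follows.
\begin{itemize}
\item If $x_3$ is plain or has an accepting tag, $\tau_e(q,a)=\{(x_2,x_3,a)\}$.
\item If $x_3$ has a non-final tag and $x_2,a$ are plain, the two moves rewrite $(x_2,x_3,a)$ into triples $q'$ and $q''$. At a universal state, $\tau_1(q,a)=\{q'\}$ and $\tau_e(q,a)=\{q''\}$ for $e\geq2$. At any other state, each $\tau_e(q,a)=\{q',q''\}$.
\item In all remaining cases, including a rejecting tag, $\tau_e(q,a)=\emptyset$.
\end{itemize}
Thus the tape rotates until the tag reaches $x_3$, and then one move is made. An accepting tape rotates forever, and a rejecting tape reaches a configuration with no successor. By induction on the height of the computation tree, the initial configuration $C$ lies in $W^\infty$ if and only if the input is accepted. Apply Proposition \ref{pro:sim} with $h=1$ and $b=|\Gamma|$. Then $\beta_{E(C)}$ survives if and only if the input is accepted.

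Finally, give player 1 a new pure strategy that yields both players the same payoffs as $\beta_{E(C)}$. Let $\pi$ be the linear map that replaces this strategy with $\beta_{E(C)}$. By Lemma \ref{lem:br} and induction, the sets of the enlarged game are $\pi^{-1}(\Pi_1^m)$ and $\Pi_2^m$. So the new pure strategy survives if and only if $\beta_{E(C)}$ does.
\end{proof}

\newpage
\appendix

\section{Appendix}

\begin{lemma}\label{lem:extend}
Take the chain $(K_j)$, the vertex $v$, and the maps $\varphi_{j,F}$ described after Proposition \ref{pro:chain}. There is a continuous $\varphi:\Delta(S_1)\to\Delta(S_1)$ that extends each $\varphi_{j,F}$ and satisfies $\varphi(K_j)\subseteq K_{j+1}$ for all $j$.
\end{lemma}

\begin{proof}
Let $U_{j,F}$ be the closed $\eta$-neighborhood of $D_{j,F}$ in $\Delta(S_1)$. By compactness, we can choose $\eta>0$ so that these sets are pairwise disjoint and, for $j<J$, $U_{j,F}$ misses $K_{j+1}$. Choose a path $\gamma_{j,F}:[0,1]\to K_{j+1}$ from $\beta_F$ to $\delta_v$. For $x\in U_{j,F}$, let $x'$ be the nearest point of $D_{j,F}$, let $\theta=\|x-x'\|/\eta$, and set
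\[
\varphi(x)=\begin{cases}
(1-2\theta)\varphi_{j,F}(x')+2\theta\beta_F & \text{if }\theta\leq1/2,\\
\gamma_{j,F}(2\theta-1) & \text{if }\theta\geq1/2.
\end{cases}
\]
Elsewhere, set $\varphi(x)=\delta_v$. The definitions agree at $\theta=1/2$ and $\theta=1$, so $\varphi$ is continuous. It maps $U_{j,F}$ into $K_{j+1}$.

Let $x\in K_l$ with $l\leq J$. If $x\in U_{j,F}$, then $l\leq j$, and so $\varphi(x)\in K_{j+1}\subseteq K_{l+1}$. If $x$ lies in none of these sets, then $\varphi(x)=\delta_v\in K_{l+1}$.
\end{proof}

We now encode a machine that satisfies the hypotheses of Proposition \ref{pro:sim}. The set $P$ of \textbf{places} is the union of the \textbf{blocks}
\[
P_0=\{(q,a,z):q\in Q,\ a\in\Gamma,\ z\in a\},\qquad P_c=\{c\}\times\{1,\ldots,b\}\quad(c=1,\ldots,L).
\]
A configuration $C=(q,a_0,\ldots,a_L)$ is represented by
\[
F(C)=\{(q,a_0,z):z\in a_0\}\cup\{(c,z):1\leq c\leq L,\ z\in a_c\},
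\]
which has $r=h(L+1)$ elements. Fix bijections $\kappa_{q,a}:a\to o(q,a)$. Each place $p$ has a required set $Y(p)$ and forbidden sets $Z_e(p)$:
\[
\begin{array}{l|l|l}
p & Y(p) & Z_e(p)\\\hline
(c,z),\ c\geq2 & \{(c-1,z)\} & \emptyset\\
(1,z) & \{(q',a',z')\in P_0:z'=z\} & \{(q',a',z')\in P_0:z\notin a'\}\\
(q,a,z) & \{(L,\kappa_{q,a}(z))\} & \{(q',a',z')\in P_0:q'\notin\tau_e(q,a)\}
\end{array}
\]
Each $Y(p)$ is non-empty, lies in one block, misses $Z_e(p)$, and meets any $F(C')$ in at most one place. For a fixed $C$, the sets $Y(p)$ with $p\in F(C)$ are pairwise disjoint. Say that a set \textbf{$e$-follows} $C$ if it meets $Y(p)$ and misses $Z_e(p)$ for every $p\in F(C)$.

\begin{lemma}\label{lem:decode}
If $C'$ is an $e$-successor of $C$, then $F(C')$ $e$-follows $C$. Any set that $e$-follows $C$ contains $F(C')$ for some $e$-successor $C'$ of $C$.
\end{lemma}

\begin{proof}
The first claim is read off the table. For the second, let $G$ $e$-follow $C=(q,a_0,\ldots,a_L)$. By the first row, $G$ contains $\{c-1\}\times a_c$ for each $c\geq2$. By the third row, it contains $\{L\}\times o(q,a_0)$.

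Consider any $(q',a',z')\in G\cap P_0$. The forbidden sets force $q'\in\tau_e(q,a_0)$ and $a_1\subseteq a'$. As all symbols have $h$ elements, $a'=a_1$. By the second row, $G$ therefore contains a place $(q_z,a_1,z)$ with $q_z\in\tau_e(q,a_0)$ for each $z\in a_1$. Either $h=1$ or $|\tau_e(q,a_0)|\leq1$, so $q_z$ does not depend on $z$. These places make up $F(C')$ for an $e$-successor $C'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:sim}]
Both games below are symmetric, so we drop player subscripts. Payoffs are given as affine functions of the opponent's mixture $\sigma$.

\emph{The case $k=1$.} The pure strategies are the places and one or more copies of a strategy $*$. Set
\[
u(p,\sigma)=\sigma(Y(p))-\sigma(Z_1(p)),\qquad u(*,\sigma)=1/r,
\]
and $E(C)=F(C)$. A place $p$ earns the largest possible payoff, one, against any member of $Y(p)$. Against $*$, all places earn zero, and so $*$ is optimal. Thus each pure strategy is a best response to a pure strategy.

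Suppose $F(C)\subseteq\BR(\sigma)$. Then $\sigma(Y(p))-\sigma(Z_1(p))\geq1/r$ for each of the $r$ places $p\in F(C)$. Their sets $Y(p)$ are disjoint, so $\sigma(Y(p))=1/r$ and $\sigma(Z_1(p))=0$. By Lemma \ref{lem:decode}, $\supp\sigma$ contains $F(C')$ for a successor $C'$. Conversely, let $C'$ be any successor of $C$. Against $\beta_{F(C')}$, no strategy earns more than $1/r$, and each member of $F(C)$ earns exactly $1/r$.

By Lemma \ref{lem:br}, $F(C)$ is thus a face of $\Pi^{m+1}$ if and only if $F(C')$ is a face of $\Pi^m$ for some successor $C'$. Induction on $m$ completes this case.

\emph{The case $k\geq2$.} Here $h=1$ and $r=L+1$. A pure strategy is a pair $(s,d)$. Its first coordinate is a place, the symbol $*$, or a \emph{guard} $g_{c,e}$ with $0\leq c\leq L$ and $1\leq e\leq k$. Its second coordinate is a \emph{sector} $d\in\{0,\ldots,k\}$. Write $\sigma^e(X)=\sigma(X\times\{e\})$ and $\eta=1/(3kr)$. Set $u((s,d),\sigma)=f(s,\sigma)+w(d,\sigma)$, where
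\begin{gather*}
f(p,\sigma)=\sum_{e=1}^k\big[\sigma^e(Y(p))-\sigma^e(Z_e(p))-\eta\big],\qquad f(g_{c,e},\sigma)=\eta-\sigma^e(P_c),\qquad f(*,\sigma)=0,\\
w(0,\sigma)=2/3,\qquad w(d,\sigma)=\sigma^d(\{*\})\quad\text{for }d\geq1.
\end{gather*}
A pair is a best response if and only if its coordinates maximize $f$ and $w$, respectively. Two positive sectors cannot both reach $w\geq2/3$. So, for $m\geq1$, each face of $\Pi^m$ meets at most one positive sector.

We show by induction on $m$ that, for each $C$ and each $d\geq1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F(C)\times\{d\}$ is a face of $\Pi^m$;
\item[(ii)] $C\in W^m$;
\item[(iii)] $(F(C)\cup\{*\})\times\{d\}$ is a face of $\Pi^m$.
\end{enumerate}
We can then take $E(C)=F(C)\times\{1\}$. All three statements hold for $m=0$, and (iii) always implies (i). Assume the equivalence for $m$.

Suppose (i) holds for $m+1$, so that $F(C)\times\{d\}\subseteq\BR(\sigma)$ for some $\sigma\in\co_k\Pi^m$. Then $\sigma^d(\{*\})\geq2/3$, which leaves mass at most $1/3$ for the places. The sets $Y(p)$ with $p\in F(C)$ are disjoint, so
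\[
\sum_{p\in F(C)}f(p,\sigma)\leq1/3-kr\eta=0.
\]
Each term equals $\max_sf(s,\sigma)\geq f(*,\sigma)=0$. So this maximum is zero. The guards now give $\sigma^e(P_c)\geq\eta$ for all $kr$ pairs $(c,e)$, and the bound of $1/3$ forces equality. Since $Y(p)$ lies in one block, each bracket in $f(p,\sigma)$ is at most zero. For $p\in F(C)$, each bracket must then vanish, so $\sigma^e(Y(p))=\eta$ and $\sigma^e(Z_e(p))=0$.

By Lemma \ref{lem:decode}, for each $e$ there is an $e$-successor $C_e$ with $F(C_e)\times\{e\}\subseteq\supp\sigma$. This set is a face of $\Pi^m$. For $m=0$, every non-empty set is a face. For $m\geq1$, $\supp\sigma$ is a union of at most $k$ faces, and it meets all $k$ positive sectors. Each face meets at most one positive sector, so the part of $\supp\sigma$ in sector $e$ lies in a single face. By the induction hypothesis, each $C_e\in W^m$. Hence (ii) holds for $m+1$.

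Finally, suppose (ii) holds for $m+1$, with $e$-successors $C_e\in W^m$. Let $\sigma$ put mass $2/3$ on $(*,d)$, and mass $\eta$ on each member of each $F(C_e)\times\{e\}$. By the induction hypothesis, $\supp\sigma$ is covered by the $k$ faces $(F(C_e)\cup\{*\})\times\{e\}$ of $\Pi^m$. So $\sigma\in\co_k\Pi^m$. Against $\sigma$, sector $d$ maximizes $w$. The function $f(\cdot,\sigma)$ is nowhere positive and, by Lemma \ref{lem:decode}, it vanishes on $F(C)\cup\{*\}$. Hence (iii) holds for $m+1$.
\end{proof}

\end{document}
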